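# Limits of Adaptive Basis Layers for Invariant Targets of Gaussian Functional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive basis layers reduce a curve to a few learned linear scores, and in experiments they need fewer scores than fixed bases do. We determine how large this advantage can be when the curve is a stationary Gaussian process on the circle and the response is invariant under time shifts. For every such task and all $m\ge d$, some $m$ Fourier scores have an excess population risk at most $(m+1)/(m+1-d)$ times that of the best $d$ learned scores. This holds for squared loss and for cross-entropy, with no smoothness condition on the target. For squared loss, the factor is asymptotically sharp when $d$ and $m$ grow proportionally. The inequality extends to every compact group of symmetries of a Gaussian input. We also prove that the smallest mean squared errors achievable from $d$ arbitrary linear scores of Brownian motion are of order $d^{-3/2}$ for its time above zero and $d^{-1}$ for its maximum. An equally spaced grid already attains these orders.

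## 1 Introduction

Most neural networks for functional data begin by replacing the input curve $X(t)$, $t\in[0,1]$, with finitely many scores $\langle\beta_i,X\rangle=\int\beta_i(t)X(t)\,dt$. The remaining layers see only these scores, so information lost at this stage cannot be recovered. Traditionally, the functions $\beta_i$ are splines, Fourier functions, or the eigenfunctions from functional principal component analysis (FPCA) (Rossi et al., 2005).

Yao, Mueller and Wang (2021) proposed to learn the $\beta_i$ together with the rest of the network. Their architecture, AdaFNN, was accurate in experiments while using fewer scores than the fixed bases. Their approximation theorem concerns targets of the form $h(\langle\gamma_1,X\rangle,\dots,\langle\gamma_q,X\rangle)$. For such a target, $q$ learned scores lose nothing, whereas a fixed basis may need infinitely many.

Many summaries of a curve have no representation of that form. Examples are the peak of a daily load curve and the time that an activity curve spends above a given level. These quantities are unchanged when a periodic curve is shifted in time. The best basis for predicting them need not share that symmetry, since it could concentrate on part of the day. A lower bound must therefore cover all bases, followed by all nonlinear functions of their scores.

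In this paper, we prove such a bound for each individual invariant target. Let $R_d$ be the smallest excess population risk achievable from $d$ linear scores, and let $R_m^{\rm Four}$ be the smallest achievable from $m$ selected Fourier scores. For a stationary Gaussian curve on the circle and any shift-invariant response,

$$
R_d\ \ge\ \Big(1-\frac d{m+1}\Big)R_m^{\rm Four},\qquad m\ge d. \tag{1}
$$

In particular, $2d-1$ Fourier scores come within a factor of two of every basis layer with $d$ nodes.

Our main tool is a merging theorem for Gaussian inputs. Any distribution of basis layers in a finite-dimensional space of scores can be replaced by one wider layer that is nearly as good as their average, for all targets at once. We deduce (1) by merging the shifts of a learned basis. We then construct targets for which learning gains the full factor in (1), asymptotically and under squared loss. Finally, we obtain optimal rates for occupation times of rough curves and, by a separate convexity argument, for the Brownian maximum.

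## 2 Related Work

### 2.1 Prediction from Point Values

The approximation of path functionals from discrete observations is well developed. With $d$ equally spaced values of Brownian motion, the optimal error is of order $d^{-1/2}$ for the maximum and $d^{-3/4}$ for the time above zero. See Ritter (1990), Ngo and Ogawa (2011), and Ivanovs and Podolskij (2022).

**Drawbacks.** These lower bounds concern point values, given which the pieces of the path are independent. A basis layer may integrate over the whole domain, and conditioning on its output generally destroys that independence.

### 2.2 Prediction from General Linear Scores

For a linear problem under a Gaussian law and squared loss, the optimal scores come from an eigendecomposition (Ritter, 2000). Dickinson (2007) treats arbitrary linear scores for a quadratic target, the second iterated Brownian integral. For general nonlinear targets, Zahm et al. (2020) choose scores by minimizing an upper bound derived from the Poincaré inequality. Shi et al. (2024) give upper bounds for functional networks. Adcock et al. (2024) give worst-case lower bounds for learning Lipschitz operators of Gaussian inputs.

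**Drawbacks.** Upper bounds do not exclude a better basis, and a worst-case bound over a class says little about a specified target. Spectral calculations for linear and quadratic targets do not extend directly to maxima or occupation times. We know of no earlier bound like (1) that applies to every invariant target.

### 2.3 Symmetry and Reweighting

For an invariant task, averaging a predictor over the group cannot increase its squared risk (Elesedy and Zaidi, 2021). However, the averaged predictor uses every translate of every basis function. Marchetti et al. (2024) show, under structural conditions, that networks invariant under a finite group have Fourier weights. Our predictors need not be invariant, and our bound does not depend on the size of the group.

Our proof combines two known ideas. Lemma 1 is a Gaussian Brascamp–Lieb inequality, with the semigroup proof of Carlen et al. (2004) and Barthe et al. (2011). Lemma 2 adapts the leverage score reweighting of Cohen et al. (2015) to random subspaces, using a log-determinant objective like that of Tyler (1987). We connect the two by interpreting the weights as a conditional covariance, in the spirit of the measure decompositions of Eldan (2020). The constant in (1) also occurs in column subset selection for matrices (Guruswami and Sinop, 2012).

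## 3 Methodology

Let $X$ be a centered Gaussian process with continuous paths. Let $H$ be the closed linear span of its values in $L^2(\mathbb P)$, and write $v_t$ for $X(t)$ regarded as a vector of $H$. The output of a basis node belongs to $H$, whether its integral is computed exactly or by quadrature. A layer with $d$ nodes thus determines a subspace $V\subset H$ of dimension at most $d$. We denote the orthogonal projection onto it by $P_V$.

We consider squared loss for a response with $\mathbb EY^2<\infty$, and cross-entropy for a response with finitely many classes. Let $R(V)$ be the smallest risk of a measurable function of the scores in $V$, minus the smallest risk of a measurable function of $X$. Define

$$
R_d=\inf_{\dim V\le d}R(V).
$$

Every AdaFNN with $d$ basis nodes has excess risk at least $R_d$, whatever the size of its networks and however it is trained.

Suppose a compact group $G$ acts continuously on $H$ by orthogonal maps. We call $Y$ *invariant* if $(Y,gu_1,\dots,gu_n)$ has the law of $(Y,u_1,\dots,u_n)$ for all $g\in G$ and $u_1,\dots,u_n\in H$. Then $R(gV)=R(V)$. Let $R_m^G$ be the infimum of $R(W)$ over $G$-invariant subspaces $W$ of dimension at most $m$.

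Our main example is a stationary curve on the circle $\mathbb R/\mathbb Z$, with $G$ the group of shifts and covariance

$$
K(t)=\mathbb E[X(s+t)X(s)]=\sum_{j\in\mathbb Z}\lambda_je^{2\pi ijt}.
$$

For a finite set $S=-S\subset\mathbb Z$, let $W_S$ be spanned by the $|S|$ real Fourier scores with frequencies in $S$. These are also FPCA scores. Distinct values of $|j|$ carry inequivalent irreducible real representations, so the $W_S$ are the only finite-dimensional invariant subspaces. Hence $R_m^G$ equals $R_m^{\rm Four}=\inf_{|S|\le m}R(W_S)$.

### 3.1 Merging Basis Layers

Given a random subspace $V$, we seek one subspace that competes with the average risk of $V$. The leading eigenspace of $\mathbb EP_V$ can fail. For instance, let $V$ be one line with probability $0.99$ and an oblique line otherwise. The leading eigenvector is then tilted away from the first line. A Hermite polynomial of large degree along the first line is almost unpredictable from the tilted score.

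We instead identify a finite-dimensional ambient space with $\mathbb R^N$ and minimize

$$
\Psi(\Sigma)=\mathbb E\log\det(\epsilon I+P_V\Sigma P_V)-\theta\log\det\Sigma,
\qquad \theta=\frac d{m+1}, \tag{2}
$$

over $0\prec\Sigma\preceq I$. The merged layer is the range of $I-\Sigma$, in a limit as $\epsilon\downarrow0$.

The matrix $\Sigma$ is the conditional covariance of the input after a noisy observation of this range. The optimality conditions for (2) have two consequences. The range has dimension at most $m$, and $V$ explains on average at most a fraction $\theta$ of the remaining variation in any target.

## 4 Theoretical Analysis

We first state the merging theorem and then the lower bound and its sharpness. Throughout, $1\le d\le m$ are integers. The proofs are in the Supplementary Materials.

**Theorem 1 (Merging basis layers).** *Let $X$ be Gaussian. Let $V$ be a random subspace of a fixed finite-dimensional space $H_0\subset H$, independent of the data and of dimension at most $d$. There is a subspace $W\subset H_0$ of dimension at most $m$ such that*

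$$
R(W)\le\frac{m+1}{m+1-d}\,\mathbb E_VR(V)
$$

*for every response and both losses. If a group of orthogonal maps of $H_0$ preserves the law of $V$, then $W$ can be chosen invariant under that group.*

**Theorem 2 (Lower bound for learned bases).** *Assume that*

*(i) $X$ is Gaussian, and a compact group $G$ acts continuously and orthogonally on $H$;*

*(ii) the response is invariant under $G$.*

*Then, for either loss,*

$$
R_d\ge\Big(1-\frac d{m+1}\Big)R_m^G.
$$

*In particular, (1) holds for stationary Gaussian curves on the circle and shift-invariant responses. In that case the infimum defining $R_m^{\rm Four}$ is attained.*

**Remark 1.** On the circle, Theorem 2 gives $\frac12R^{\rm Four}_{2d-1}\le R_d\le R_d^{\rm Four}$. Learning the basis therefore cannot improve a polynomial approximation rate of Fourier selection. The selected frequencies may depend on the response. Theorem 4 describes targets for which they need not.

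**Remark 2.** Theorem 2 uses only the Gaussian space $H$. It also applies to the observations $X(j/J)+\eta_j$, $1\le j\le J$, of a stationary curve on the circle with independent $N(0,\sigma^2)$ errors. The group is then cyclic, and the invariant scores are discrete Fourier coefficients.

**Theorem 3 (Sharpness).** *Consider squared loss.*

*(a) For every $d\le m$, there are an input, a group and an invariant response for which Theorem 2 is an equality between positive numbers.*

*(b) Let $\kappa(d,m)$ be the supremum of $R_m^{\rm Four}/R_d$ over stationary Gaussian curves on the circle and shift-invariant responses with $R_d>0$. If $d,m\to\infty$ and $d/m\to\rho\in(0,1)$, then*

$$
\kappa(d,m)\longrightarrow\frac1{1-\rho}.
$$

*The limit is unchanged if we require $\lambda_0\ge\lambda_1\ge\cdots$ and $Y=\int_0^1f(X(t))\,dt$ for a polynomial $f$.*

**Remark 3.** The bases in (b) concentrate on a subinterval, so breaking the symmetry does help. Since $R_d^{\rm Four}\ge R_m^{\rm Four}$, letting $\rho\uparrow1$ shows that $\kappa(d,d)$ is unbounded. A constant-factor comparison must allow the fixed basis additional scores.

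## 5 Examples

### 5.1 Stationary Curves

For odd $m=2r+1$, write $R_m^{\rm FPCA}=R(W_{\{-r,\dots,r\}})$. When the spectrum is nonincreasing, this is the excess risk of the $m$ leading principal components, which are chosen without using the response.

**Theorem 4 (Additive targets).** *Consider squared loss, and assume that*

*(i) $X$ is stationary and Gaussian on the circle, with $\lambda_0\ge\lambda_1\ge\cdots$;*

*(ii) $\mathbb E[Y\mid X]=\int_0^1f(X(t))\,dt$, where $\mathbb Ef(X(0))^2<\infty$.*

*Then, for every odd $m\ge d$,*

$$
R_d\ge\Big(1-\frac d{m+1}\Big)R_m^{\rm FPCA}.
$$

*If in addition $f(x)=1\{x>0\}$ and $\lambda_j\asymp(1+|j|)^{-1-2\alpha}$ with $0<\alpha<1$, then $R_d\asymp d^{-1-\alpha}$.*

The next two cases show that neither invariance nor Gaussianity can simply be removed from (1).

**Case 1 (No invariance):** Let all $\lambda_j$ be positive, and let $Y=\langle\beta,X\rangle$, where $\beta$ has infinitely many nonzero Fourier coefficients. Then $R_1=0<R_m^{\rm Four}$ for every $m$. This target belongs to the class studied by Yao et al. (2021).

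**Case 2 (A non-Gaussian curve):** Let $N$ be even, let $J$ be uniform on $\{1,\dots,N\}$, and let $\varphi$ be an independent uniform phase. Take $X(t)=\cos(2\pi Jt+\varphi)$ and $Y=(-1)^J$. The curve is stationary and the response is invariant.

The function $\beta(t)=2\sum_{j=1}^Nb^j\cos(2\pi jt)$ has score $b^J\cos\varphi$. As $b\to\infty$, this score recovers $J$ with probability tending to one, so $R_1=0$. In contrast, any $m$ Fourier scores all vanish for at least $N/2-m$ values of $J$ of each parity. Their squared risk is at least $1-2m/N$.

### 5.2 Application to Brownian Motion

Brownian motion is not stationary, but part of its path can be compared with a stationary periodic curve. This transfers the occupation time bound of Theorem 4. For the maximum, we use convexity in place of symmetry.

**Theorem 5 (Optimal rates for Brownian motion).** *Let $X=B$ be standard Brownian motion on $[0,1]$, and consider squared loss.*

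*(a) For $Y=\int_0^11\{B_t>0\}\,dt$, we have $R_d\asymp d^{-3/2}$.*

*(b) For $Y=\max_{0\le t\le1}B_t$, we have $R_d\asymp d^{-1}$.*

*The scores $B_{1/d},B_{2/d},\dots,B_1$ attain both orders.*

As in a basis layer, the same linear functionals are applied to every curve. The theorem does not cover measurements chosen sequentially for each curve.

## 6 Conclusion

For invariant targets of Gaussian inputs, learning the basis has a bounded advantage over selecting a proportionally larger invariant basis. For squared loss, we found its largest possible size, exactly over all compact groups and asymptotically for the circle. Within the Gaussian model, larger savings require a task that lacks the symmetry.

Our results concern population risk, and they leave open how many training curves are needed to find good scores. We also do not know the best constant for cross-entropy, or which non-Gaussian inputs admit a version of (1).

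# Supplementary Materials

## 1 Proof of Theorem 1

We treat both losses together. Let $F$ be a function of the Gaussian input. Either take $\Phi(u)=u^2$ and $F\in L^2$, or take $\Phi(u)=u\log u$ and $0\le F\le1$. For a collection $\mathcal A$ of observations, put

$$
D_F(\mathcal A)=\mathbb E\Phi(F)-\mathbb E\Phi(\mathbb E[F\mid\mathcal A]),
\qquad \operatorname{Ent}(F)=\mathbb E\Phi(F)-\Phi(\mathbb EF).
$$

By Jensen's inequality, $0\le D_F\le\operatorname{Ent}(F)$, and adding observations cannot increase $D_F$. For squared loss, $R=D_F$ with $F=\mathbb E[Y\mid X]$. For cross-entropy, $R$ is the sum of $D_F$ over the class probabilities $F=\mathbb P(Y=y\mid X)$.

We will use the following continuity property for subspaces of a Gaussian space:

$$
P_{V_n}\to P_V\text{ strongly}\quad\Longrightarrow\quad D_F(V_n)\to D_F(V). \tag{3}
$$

Indeed, conditioning on $V$ maps $\exp(u-\|u\|^2/2)$ to $\exp(P_Vu-\|P_Vu\|^2/2)$. These exponentials span a dense subspace of $L^2$, and conditional expectations are contractions. Hence $\mathbb E[F\mid V_n]\to\mathbb E[F\mid V]$ in $L^2$, which implies (3) in both cases.

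For $\epsilon>0$ and an $N\times N$ matrix $T$, define

$$
A(T)=T^\top(\epsilon I+TT^\top)^{-1}T.
$$

This matrix has the same rank as $T$, and its eigenvalues lie in $[0,1)$.

**Lemma 1.** *Let $y,z$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $T$ be an independent random matrix with $\mathbb EA(T)\preceq\theta I$. For every $f(y)$ satisfying the above condition on $F$,*

$$
\mathbb E_T\operatorname{Ent}\big(\mathbb E[f(y)\mid Ty+\sqrt\epsilon z]\big)\le\theta\operatorname{Ent}(f(y)),
$$

*where the inner quantity is computed with $T$ fixed.*

*Proof.* By $L^2$ approximation and dominated convergence, we may assume that $f$ is smooth and bounded with bounded derivatives. In the logarithmic case, we may also assume that it is bounded away from zero.

Regard $f$ as a function of $(y,z)\in\mathbb R^{2N}$, and let $f_s$ be its evolution under the Ornstein–Uhlenbeck semigroup. Differentiating $\mathbb E\Phi(f_s)$ and integrating by parts gives

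$$
\operatorname{Ent}(f)=\int_0^\infty\mathbb E\big[\Phi''(f_s)\|\nabla f_s\|^2\big]\,ds. \tag{4}
$$

Let $U$ be the row space of $(T,\sqrt\epsilon I)$, and put $g=\mathbb E[f\mid U]$. The semigroup commutes with this conditional expectation. Thus $g_s=\mathbb E[f_s\mid U]$ and $\nabla g_s=\mathbb E[P_U\nabla f_s\mid U]$.

The map $(u,w)\mapsto\Phi''(u)\|w\|^2$ is jointly convex for both choices of $\Phi$. Apply (4) to $g$ and use Jensen's inequality to obtain

$$
\operatorname{Ent}(g)\le\int_0^\infty\mathbb E\big[\Phi''(f_s)\|P_U\nabla f_s\|^2\big]\,ds.
$$

Since $f_s$ depends only on $y$, we have $\|P_U\nabla f_s\|^2=(\nabla_yf_s)^\top A(T)\nabla_yf_s$. Averaging over $T$ and applying (4) to $f$ completes the proof. □

**Lemma 2.** *Let $V\subset\mathbb R^N$ be a random subspace of dimension at most $d$, whose law is invariant under a group $G$ of orthogonal maps. Let $\theta=d/(m+1)$ and $\epsilon>0$. There is a matrix $0\prec\Sigma\preceq I$ commuting with $G$ such that*

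$$
\operatorname{rank}(I-\Sigma)\le m,\qquad \mathbb EA(P_V\Sigma^{1/2})\preceq\theta I.
$$

*Proof.* Minimize (2) over the matrices $0\prec\Sigma\preceq I$ that commute with $G$. A minimizer exists, because $\Psi$ is continuous and

$$
\Psi(\Sigma)\ge N\log\epsilon-\theta\log\det\Sigma.
$$

Put $\bar A=\mathbb EA(P_V\Sigma^{1/2})$. This matrix commutes with $G$ and satisfies $\operatorname{tr}\bar A<d$. For symmetric $Z$,

$$
\frac{\partial}{\partial s}\Psi(\Sigma+s\Sigma^{1/2}Z\Sigma^{1/2})\Big|_{s=0}
=\operatorname{tr}\big[(\bar A-\theta I)Z\big].
$$

This derivative is nonnegative whenever the perturbation is feasible for small $s>0$.

First take $Z$ to be minus the projection onto the top eigenspace of $\bar A$. It commutes with $G$ and is negative semidefinite, so it is feasible. This gives $\bar A\preceq\theta I$.

Next take $Z=P_W$, where $W=\operatorname{range}(I-\Sigma)$. This is feasible because $W$ is invariant and all eigenvalues of $\Sigma$ on $W$ are below one. We obtain

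$$
\theta\dim W\le\operatorname{tr}(\bar AP_W)\le\operatorname{tr}\bar A<d.
$$

Thus $\dim W<m+1$. □

*Proof of Theorem 1.* It suffices to find one $W$ for which $(1-\theta)D_F(W)\le\mathbb E_VD_F(V)$ for all $F$. Put $F_0=\mathbb E[F\mid H_0]$. Every subspace $U\subset H_0$ satisfies

$$
D_F(U)=D_F(H_0)+D_{F_0}(U).
$$

We may therefore assume $F=F(x)$, where $x\sim N(0,I_N)$ consists of an orthonormal basis of $H_0$.

Fix $\epsilon>0$. Take $\Sigma$ from Lemma 2, using the trivial group if none is given, and let $W_\epsilon=\operatorname{range}(I-\Sigma)$. Introduce standard Gaussian vectors $z,z'$, independent of each other and of everything else. Set

$$
w=(I-\Sigma)^{1/2}x+\Sigma^{1/2}z',\qquad
y=\Sigma^{1/2}x-(I-\Sigma)^{1/2}z'.
$$

This transformation is orthogonal. Hence $w$ and $y$ are independent standard Gaussian vectors, and

$$
x=(I-\Sigma)^{1/2}w+\Sigma^{1/2}y.
$$

The vector $w$ is a function of $P_{W_\epsilon}x$ and independent noise, so

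$$
D_F(W_\epsilon)\le D_F(w). \tag{5}
$$

Let $o_V=P_Vx+\sqrt\epsilon z$. Given $w$, observing $o_V$ is equivalent to observing $P_V\Sigma^{1/2}y+\sqrt\epsilon z$. Apply Lemma 1 to $F$ as a function of $y$ with $w$ fixed, and then integrate over $w$. This yields

$$
D_F(w)-\mathbb E_VD_F(w,o_V)\le\theta D_F(w).
$$

Together with (5), it gives

$$
(1-\theta)D_F(W_\epsilon)\le\mathbb E_VD_F(w,o_V)\le\mathbb E_VD_F(o_V). \tag{6}
$$

Choose a sequence $\epsilon\downarrow0$ along which $P_{W_\epsilon}$ converges. Its limit projects onto an invariant subspace $W$ of dimension at most $m$, which does not depend on $F$ or $\Phi$.

Apart from independent noise, $o_V$ consists of the scores $\langle v,x+\sqrt\epsilon z\rangle$ with $v\in V$. Their span converges to $V$. By (3) and dominated convergence, we may pass to the limit in (6). Since $1-\theta=(m+1-d)/(m+1)$, the theorem follows. □

## 2 Proof of Theorem 2

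The space $H$ is separable. By the Peter–Weyl theorem, it is the closure of an increasing union of finite-dimensional invariant subspaces $H_n$.

Fix $V$ of dimension at most $d$, and let $V_n=P_{H_n}V$. The projections of a basis of $V$ converge to that basis, so $P_{V_n}\to P_V$. Apply Theorem 1 in $H_n$ to the random subspace $gV_n$, with $g$ drawn from Haar measure. Since $R(gV_n)=R(V_n)$, we get

$$
\Big(1-\frac d{m+1}\Big)R_m^G\le R(V_n).
$$

Let $n\to\infty$ using (3), and then take the infimum over $V$.

On the circle, take a minimizing sequence of symmetric sets $S_n$ with $|S_n|\le m$. Along a subsequence, their indicators converge pointwise to that of a symmetric set $S$ with $|S|\le m$. Then $P_{W_{S_n}}\to P_{W_S}$ strongly, and (3) shows that $S$ attains the infimum. □

## 3 Proof of Theorem 3

From now on the loss is squared loss.

**Part (a).** Let $x\sim N(0,I_{m+1})$, let $G=O(m+1)$, and let $Y=\|x\|^2$. Then $R(V)=2(m+1-\dim V)$. The only invariant subspace of dimension at most $m$ is $\{0\}$. Thus $R_d=2(m+1-d)$ and $R_m^G=2(m+1)$.

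**Two formulas.** For a smooth function $F$ of finitely many scores, regard $\nabla F$ as a random vector in $H$. The Gaussian Poincaré inequality, applied conditionally on $V$, gives

$$
D_F(V)\le\mathbb E\|(I-P_V)\nabla F\|^2. \tag{7}
$$

Next, let $X$ be stationary with $K(0)=1$. Expand $f=\sum_ka_kh_k$ in the orthonormal Hermite polynomials. For symmetric $S\subset\mathbb Z$, put $K_S(t)=\sum_{j\in S}\lambda_je^{2\pi ijt}$ and

$$
p_k(S)=\int_0^1K_S(t)^k\,dt
=\sum_{\substack{j_1,\dots,j_k\in S\\ j_1+\dots+j_k=0}}\lambda_{j_1}\cdots\lambda_{j_k},
\qquad p_k=p_k(\mathbb Z).
$$

For $F=\int_0^1f(X(t))\,dt$, we have

$$
\operatorname{Var}F=\sum_{k\ge1}a_k^2p_k,\qquad
D_F(W_S)=\sum_{k\ge1}a_k^2\big(p_k-p_k(S)\big). \tag{8}
$$

To see this, let $X'$ be a conditionally independent copy of $X$ given $W_S$. Then $\operatorname{Var}\mathbb E[F\mid W_S]=\operatorname{Cov}(F(X),F(X'))$. The variables $X(s)$ and $X'(t)$ are jointly Gaussian with correlation $K_S(s-t)$, so

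$$
\operatorname{Cov}\big(f(X(s)),f(X'(t))\big)=\sum_{k\ge1}a_k^2K_S(s-t)^k.
$$

Integrating over $s$ and $t$, and doing the same with $X'=X$, proves (8).

**Part (b).** Theorem 2 gives $\limsup\kappa(d,m)\le1/(1-\rho)$.

For the converse, fix $\gamma\in(0,1)$, a length $0<l<\gamma\rho$, and an even $k\ge4$ with $k\gamma^{k-1}<1$. Choose odd $N$ with $m/N\to\gamma$. Set $\lambda_j=1/N$ for $|j|\le(N-1)/2$ and $\lambda_j=0$ otherwise. Take

$$
Y=F=\int_0^1h_k(X(t))\,dt.
$$

*Fourier scores.* The function $K^{k/2}$ has at most $kN$ nonzero Fourier coefficients, and they sum to one. By Parseval's identity and Cauchy–Schwarz, $p_k\ge1/(kN)$. For $|S|\le m$,

$$
p_k(S)\le K_S(0)^{k-2}\int_0^1K_S^2\le\frac1N\Big(\frac mN\Big)^{k-1}.
$$

Formula (8) therefore gives

$$
R_m^{\rm Four}\ge\big(1-k\gamma^{k-1}-o(1)\big)p_k. \tag{9}
$$

In particular, $R_d>0$ for large $d$, by Theorem 2.

*Learned scores.* We use the trace argument of Landau (1967). On the $N$-dimensional space $H$, define

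$$
\Gamma=N\int_0^lv_t\otimes v_t\,dt.
$$

With $l=1$ this operator would be the identity, so its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ lie in $[0,1]$. Since $NK^2$ is the Fejér kernel,

$$
\operatorname{tr}\Gamma=lN,\qquad
\operatorname{tr}\Gamma^2=N^2\int_0^l\!\int_0^lK(s-t)^2\,ds\,dt=lN+o(N).
$$

Thus $\sum_i\mu_i(1-\mu_i)=o(N)$. Moreover, $\mu_{d+1}\le lN/d\to l/(\gamma\rho)<1$. It follows that $\sum_{i>d}\mu_i=o(N)$.

Let $V$ be spanned by the first $d$ eigenvectors, and put $Q=I-P_V$. Then

$$
\int_0^l\|Qv_t\|^2dt=\frac1N\sum_{i>d}\mu_i=o(1).
$$

Split $F=F_1+F_2$ into the integrals over $[0,l]$ and $[l,1]$. By (7) and $h_k'=\sqrt k\,h_{k-1}$,

$$
\begin{aligned}
D_{F_1}(V)&\le k\int_0^l\!\int_0^lK(s-t)^{k-1}\langle Qv_s,Qv_t\rangle\,ds\,dt\\
&\le k\Big(\int_0^1|K|^{k-1}\Big)\int_0^l\|Qv_t\|^2dt=o(1/N).
\end{aligned}
$$

The last step uses $\int|K|^{k-1}\le\int K^2=1/N$. Since $K^k\ge0$, we also have $\operatorname{Var}F_2\le(1-l)p_k$. The triangle inequality in $L^2$ and $p_k\ge1/(kN)$ give

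$$
R_d\le(1-l+o(1))p_k.
$$

Combining this with (9),

$$
\liminf\kappa(d,m)\ge\frac{1-k\gamma^{k-1}}{1-l}.
$$

Let $k\to\infty$, then $l\uparrow\gamma\rho$, and finally $\gamma\uparrow1$. □

## 4 Proof of Theorem 4

The excess squared risk depends only on $F=\mathbb E[Y\mid X]$. We may thus take $Y=F$, which is invariant. By rescaling, we may assume $K(0)=1$.

**Optimality of the leading frequencies.** We use Gabriel's rearrangement inequality (Hardy et al., 1952, Theorem 374) in the following form. Let $S_1,\dots,S_k\subset\mathbb Z$ be finite sets of odd cardinality. The number of solutions of $j_1+\dots+j_k=0$ with $j_i\in S_i$ does not decrease when each $S_i$ is replaced by the interval of the same size centered at zero.

Let $m=2r+1$ and $S_*=\{-r,\dots,r\}$. Consider a symmetric set $S$ with $|S|\le m$. If $0\notin S$, then $|S|$ is even, and we may add zero without exceeding $m$ or increasing the risk.

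Each nonempty level set $\{j\in S:\lambda_j>u\}$ is now symmetric and contains zero, so it has odd size. Its size is at most that of the centered interval $\{j\in S_*:\lambda_j>u\}$. Write $\lambda_j=\int_0^\infty1\{\lambda_j>u\}\,du$ in each factor of $p_k(S)$, and apply the rearrangement inequality to the level sets. This gives $p_k(S)\le p_k(S_*)$ for all $k$.

By (8), $R_m^{\rm Four}=R_m^{\rm FPCA}$. The first claim follows from Theorem 2.

**The occupation time.** For $f=1\{x>0\}$, the Gaussian orthant formula gives $\sum_{k\ge1}a_k^2u^k=(2\pi)^{-1}\arcsin u$. Hence $a_k^2\asymp k^{-3/2}$ for odd $k$, and $a_k=0$ for positive even $k$.

The assumption on the spectrum implies

$$
1-K(t)=\sum_j\lambda_j(1-\cos2\pi jt)\asymp|t|^{2\alpha},\qquad |t|\le\tfrac12,
$$

as is seen by splitting the sum at $|j|=1/(2|t|)$. Also, $K\ge2\lambda_0-1>-1$, so negative values of $K$ contribute exponentially little to $p_k$. Since every $p_k$ is positive, we obtain $p_k\asymp k^{-1/(2\alpha)}$.

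Let $r\ge1$. Each tuple contributing to $p_k-p_k(S_*)$ has an entry outside $S_*$, and that entry is determined by the others. Therefore $p_k-p_k(S_*)\le k\lambda_{r+1}$. By (8),

$$
R_{2r+1}^{\rm FPCA}\lesssim r^{-1-2\alpha}\sum_{k\le r^{2\alpha}}k^{-1/2}
+\sum_{k>r^{2\alpha}}k^{-3/2-1/(2\alpha)}\lesssim r^{-1-\alpha}.
$$

For the lower bound, note that $K_{S_*}(0)\le\exp(-cr^{-2\alpha})$. Given $k\ge6$, choose an even integer $q\in[k/3,2k/3]$. Since $p_q\lesssim p_k$,

$$
p_k(S_*)\le K_{S_*}(0)^{k-q}p_q(S_*)\le e^{-ckr^{-2\alpha}/3}p_q\le\tfrac12p_k
$$

whenever $k\ge Cr^{2\alpha}$, for a sufficiently large constant $C$. All terms in (8) are nonnegative. Summing over these odd $k$ gives $R_{2r+1}^{\rm FPCA}\gtrsim r^{-1-\alpha}$.

The first claim with $m=2d+1$ now gives $R_d\gtrsim d^{-1-\alpha}$. Using the largest odd number of leading components not exceeding $d$ gives the matching upper bound. □

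## 5 Proof of Theorem 5

Let $V_0$ be the span of $B_{1/d},\dots,B_1$.

### 5.1 The time above zero

**Upper bound.** Given $V_0$, the occupation times of the $d$ cells are independent, so their conditional variances add. In cell $i$, the predictor $d^{-1}1\{B_{i/d}>0\}$ is exact unless $B$ vanishes in that cell. That event has probability $\frac2\pi\arccos\sqrt{(i-1)/i}=O(i^{-1/2})$. Hence

$$
R(V_0)\lesssim d^{-2}\sum_{i\le d}i^{-1/2}\lesssim d^{-3/2}.
$$

**Comparison with a periodic curve.** Let $X$ be the stationary Gaussian curve with $\lambda_j=(16+4\pi^2j^2)^{-1}$, and put $B'_t=B_{1/2+t}$ for $0\le t\le1/2$. We claim that

$$
\operatorname{Law}(X|_{[0,1/2]})\le C\operatorname{Law}(B'). \tag{10}
$$

Consider the measure on loops obtained by adding a Lebesgue-distributed constant to a Brownian bridge. Under it, the mean of the loop is Lebesgue-distributed. The other real Fourier coefficients are independent Gaussians with variances $(2\pi j)^{-2}$. Weighting by $\exp(-8\int_0^1X^2)$ and normalizing therefore gives the law of $X$.

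Integrate out the second half of the loop using Mehler's formula for the harmonic oscillator. With $a=X(0)$ and $b=X(1/2)$, the first half has density proportional to

$$
\exp\Big(-8\int_0^{1/2}X^2\Big)
\exp\Big(-\frac2{\sinh2}\big[(a^2+b^2)\cosh2-2ab\big]\Big)
$$

with respect to Brownian motion with a Lebesgue-distributed starting point. The first factor is at most one. Maximizing over $b$ bounds the second by $e^{-2\tanh(2)a^2}\le e^{-a^2}$. The density of $B'$ with respect to the same measure is proportional to $e^{-a^2}$. This proves (10).

**Lower bound.** By (3), it suffices to consider a subspace $V$ spanned by $d$ finite linear combinations of point values of $B$.

On $[0,1/2]$, write $B_t=2tB'_0+\zeta_t$, where the bridge $\zeta$ is independent of $B'$. For fixed $\zeta$, the variable

$$
\mathbb E[Y\mid V]-\int_0^{1/2}1\{B_t>0\}\,dt
$$

is a function of at most $d+1$ linear scores of $B'$, one of which is $B'_0$. Choose $\zeta$ so that the conditional risk is no greater than its average. We obtain a predictor of the time that $B'$ spends above zero, with risk at most $R(V)$.

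Apply this predictor to each half of $X$ and add the results. By (10) and stationarity, the sum predicts $\int_0^11\{X(t)>0\}\,dt$ with risk at most $4CR(V)$. It uses at most $2d+2$ scores. Theorem 4 with $\alpha=1/2$ gives $R(V)\gtrsim d^{-3/2}$. □

### 5.2 The maximum

We need a reverse Poincaré inequality for convex functions. It is related to the anti-concentration bounds for Gaussian maxima of Chernozhukov et al. (2015) and Ding et al. (2015).

**Lemma 3.** *Let $x$ be a standard Gaussian vector. Let $f$ be smooth and convex, with bounded Hessian and $\|\nabla f\|\le L$. For every $b>0$,*

$$
\mathbb E\|\nabla f\|^2\le2b\big(\mathbb E\Delta f+L\big)+\frac{L^2}{b^2}\operatorname{Var}f.
$$

*Proof.* Let $\psi(u)$ be $u-\mathbb Ef+b$ clipped to $[0,2b]$. Gaussian integration by parts and $\Delta f\ge0$ give

$$
\mathbb E\big[\psi'(f)\|\nabla f\|^2\big]
=\mathbb E\big[\psi(f)(\langle x,\nabla f\rangle-\Delta f)\big]
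\le2b\,\mathbb E\langle x,\nabla f\rangle_+.
$$

By convexity, $\langle x,\nabla f(x)\rangle\ge\langle x,\nabla f(0)\rangle$. The negative part of $\langle x,\nabla f\rangle$ therefore has mean at most $L$. Since $\mathbb E\langle x,\nabla f\rangle=\mathbb E\Delta f$, the right side is at most $2b(\mathbb E\Delta f+L)$.

The left side is at least $\mathbb E\|\nabla f\|^2-L^2\,\mathbb P(|f-\mathbb Ef|\ge b)$. Chebyshev's inequality completes the proof. □

**Smoothing and the upper bound.** Let $M=\max_tB_t$, attained at the almost surely unique time $\tau$. Define

$$
M_n=\frac1n\log\sum_{i=1}^ne^{nB_{i/n}}.
$$

This is a smooth convex function of finitely many scores, with bounded Hessian, and $M_n\to M$ in $L^2$. Its gradient is $\int v_t\,\pi_n(dt)$, where the probability measure $\pi_n$ gives $i/n$ a weight proportional to $e^{nB_{i/n}}$. Almost surely, $\pi_n$ converges weakly to the point mass at $\tau$.

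Put $Q_0=I-P_{V_0}$. The process $Z(t)=B_t-\mathbb E[B_t\mid V_0]$ consists of Brownian bridges over the grid cells. Hence $\|Q_0v_t\|\le L:=1/(2\sqrt d)$. Applying (7) to $M_n$ and passing to the limit gives $R(V_0)\le1/(4d)$.

**Lower bound.** Take any subspace of dimension at most $d$, and let $V$ be its sum with $V_0$. This cannot increase the risk. We have $\dim V\le2d$ and $Q:=I-P_V\preceq Q_0$.

Work in the finite-dimensional space spanned by $V$ and $B_{1/n},\dots,B_1$. Convexity and Gaussian integration by parts give

$$
\mathbb E\operatorname{tr}(Q\nabla^2M_n)\le\mathbb E\operatorname{tr}(Q_0\nabla^2M_n)
=\mathbb E\int Z(t)\,\pi_n(dt).
$$

Apply Lemma 3 to $M_n$ conditionally on $V$, and take expectations. Letting $n\to\infty$ by dominated convergence yields

$$
\mathbb E\|Qv_\tau\|^2\le2b\big(\mathbb EZ(\tau)+L\big)+\frac{L^2}{b^2}R(V). \tag{11}
$$

We first bound the left side. The arcsine density of $\tau$ is at least $2/\pi$. The Brownian covariance operator has eigenvalues $\pi^{-2}(j-\frac12)^{-2}$. By the optimality of principal components for reconstructing the curve in $L^2$,

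$$
\mathbb E\|Qv_\tau\|^2\ge\frac2\pi\int_0^1\|Qv_t\|^2dt
\ge\frac2{\pi^3}\sum_{j>2d}\Big(j-\frac12\Big)^{-2}\ge\frac1{40d}.
$$

We next bound $\mathbb EZ(\tau)$. Given $\tau$, the processes $M-B_{\tau-s}$ and $M-B_{\tau+s}$ are Brownian meanders of lengths $\tau$ and $1-\tau$ (Denisov, 1984). A meander of length $l$ is a three-dimensional Bessel bridge from zero to a Rayleigh endpoint with second moment $2l$ (Imhof, 1984). Its second moment at time $s$ is therefore

$$
3s(1-s/l)+2s^2/l\le3s.
$$

The variable $Z(\tau)$ is a convex combination of $M-B_t$ at the two grid points adjacent to $\tau$, with weights depending only on $\tau$. Thus $\mathbb EZ(\tau)\le\sqrt{3/d}$.

Substituting both estimates into (11) gives

$$
\frac1{40d}\le\frac{5b}{\sqrt d}+\frac{R(V)}{4db^2}.
$$

With $b=1/(400\sqrt d)$, we conclude that $R(V)\ge b^2/20$, which is a positive constant times $d^{-1}$. □
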